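# Optimal classification in Gaussian graphic models of polynomial degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-class classification with $p$ Gaussian features, $n=p^\theta$ training samples, and useful features that are rare and weak. For precision matrices $\Omega$ with $p^{o(1)}$ nonzeros per row, Fan, Jin and Yao identified the phase boundary $r=\rho^*_\theta(\beta)$ and attained it when $\Omega$ is known or $\theta>1/2$. We lift the restrictions on both the degree and the sample size.

When $\Omega$ is known, one classifier succeeds above this boundary for every $\Omega$ with unit diagonal, with no sparsity or eigenvalue condition. When $\Omega$ is unknown and $\|\Omega\|\le p^{o(1)}$, the boundary is exact for every $\theta\in(0,1)$ and every degree $p^\kappa$ with $\kappa<\theta$, however close to singular $\Omega$ is.

The limit on the degree is sharp. For $\kappa>\theta$ and eigenvalues in $[1/b,B]$, the minimax boundary jumps to exactly $(b-(b-1)/B)\,\rho^*_\theta(\beta)$. The main tools are a spectrally truncated lasso and a polynomial correction of Innovated Thresholding.

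## 1. Introduction

We observe labeled vectors $X_i\sim N(Y_i\mu,\Sigma)$ in $\mathbb R^p$, $1\le i\le n$, and must predict the label of a new vector $X\sim N(Y\mu,\Sigma)$. The labels are uniform on $\{-1,1\}$, the samples are independent given $\mu$, and $p\gg n$. The contrast $\mu$ has few nonzero coordinates, and each of them is small. Write $\Omega=\Sigma^{-1}$, and call $\Omega$ *$K$-sparse* if no row has more than $K$ nonzeros.

### 1.1. Fisher's separation and two open problems

Given $\mu$, the rule $\operatorname{sgn}(w'X)$ has error $\bar\Phi(\operatorname{Sep}(w))$, where $\bar\Phi$ is the standard normal tail and
$$\operatorname{Sep}(w)=w'\mu/\sqrt{w'\Sigma w}$$
is half of Fisher's separation. Fan, Jin and Yao [7] construct $w$ by Innovated Thresholding (IT), with a threshold set by Higher Criticism (HCT). They show that this classifier achieves the optimal phase diagram, subject to two restrictions.

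- *Sample size.* For unknown $\Omega$, their optimality result requires $n\gg\sqrt p$. For smaller $n$, conditions (a)–(b) of their Theorem 1.3 exclude part of the phase space.
- *Degree.* The matrix $\Omega$ must be $p^{o(1)}$-sparse. Huang, Jin and Yao [10, Section 2.4] record polynomial degree as open, even for known $\Omega$.

We address both problems. Our classifier builds a list of candidate weight vectors and selects one by validation.

Set aside three pilot samples, each of size $n_1+1$ with $n_1=\lfloor n/\log p\rfloor$. Let $\hat\Sigma$ and $\check\Sigma$ be the sample covariance matrices of the vectors $Y_iX_i$ in the first two. The remaining $n_0\sim n$ observations give
$$Z=n_0^{-1/2}\sum Y_iX_i\sim N(\xi,\Sigma),\qquad \xi=\sqrt{n_0}\,\mu .$$

### 1.2. Spectrally truncated lasso

When the degree is large, one signal may push many coordinates of $\Omega Z$ over the threshold, and different signals may interfere. The lasso handles the first difficulty. Treating the large eigenvalues separately handles the second.

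Let $\tilde\Omega$ be $\Omega$ or a positive definite estimate of it. Put $A=\tilde\Omega^{1/2}=[a_1,\dots,a_p]$ and $U=AZ$. Let $\Pi_{(x,y]}$ be the spectral projector of $\tilde\Omega$ on $(x,y]$. Tuning parameters $\Lambda$ and $t$ give two candidates of the form $w=Ah$.

- *Band rule.* Take $h=\Pi_{(\Lambda,2\Lambda]}U$.
- *Lasso rule.* Put $c_j=\Pi_{(0,\Lambda]}a_j$ and
$$\mathcal J=\{j:\|a_j-c_j\|^2\le 2/\log^2p\},\qquad \mathcal C=\{x:|c_j'x|\le t\text{ for all }j\in\mathcal J\}.$$
Take $h=U-\operatorname{proj}_{\mathcal C}(U)$. This is the fitted vector of the lasso regression of $U$ on $(c_j)_{j\in\mathcal J}$ [19, 20].

### 1.3. Corrected innovated thresholding

Estimating $\Omega$ leaves small errors in the law of each score and small correlations between scores. These accumulate over the $p$ features. We modify the thresholding function so that small perturbations affect its mean only at a high order.

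The tuning parameters are $(K,t,c,\tilde\varepsilon,\tilde\tau)$. Put $\gamma=p^{-c}$, $m=8/c$ and $f(x)=\min\{1,(x-t)_+\}$.

1. Let $M$ be the matrix whose $j$th row is
$$\hat\omega_j=\operatorname{argmin}\{x'\hat\Sigma x-2x_j:\ \|x\|_0\le K\}.\tag{1.1}$$
2. Put $\mathcal N_j=\{l:|M_{jl}|>\gamma\}$. Greedily choose a maximal set $\mathcal I$ for which the sets $\mathcal N_j$, $j\in\mathcal I$, are disjoint.
3. For $j\in\mathcal I$, put $\sigma_j^2=M_{jj}-3\gamma$ and
$$V_j=\tilde\tau\sum_{l\in\mathcal N_j}M_{jl}\tilde\chi_l+\sigma_jz_j,$$
where the $\tilde\chi_l\sim\text{Bernoulli}(\tilde\varepsilon)$ and $z_j\sim N(0,1)$ are independent. With $M$ held fixed, put $g_j(x)=Ef(V_j+x)$. Let $P_j$ be the polynomial for which $x\mapsto EP_j(V_j+x)$ is the Taylor polynomial of $g_j$ at $0$ of degree $m-1$.
4. Put $T=M(Z-\tilde\varepsilon\tilde\tau\mathbf 1)$. Take $w=M'v$, where
$$v_j=\big(f(T_j)-P_j(T_j)\big)1\{j\in\mathcal I\}.\tag{1.2}$$

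### 1.4. The trained classifier

Let $K$ range over $\{1,\dots,n_1\}$, let $t$ and $1/c$ range over the integers in $[1,\log p]$, and let $\Lambda$ range over the powers of two in $[1,2p]$. Let $\tilde\varepsilon\in[0,1]$ and $\tilde\tau\in[0,\log p]$ range over the multiples of $p^{-2}$.

If $\Omega$ is known, the candidates are those of Section 1.2 with $\tilde\Omega=\Omega$. If $\Omega$ is unknown, they are:

- the vectors of Section 1.3;
- the vectors of Section 1.2, where $\tilde\Omega$ is $M+M'-M\check\Sigma M'$ with all entries of magnitude at most $\nu=n_1^{-1/2}\log p$ set to zero;
- the Brute-force Thresholding (BT) vectors, with $w_j=1\{Z_j>t\hat\Sigma_{jj}^{1/2}\}$.

We discard any candidate that is zero or undefined. For each remaining $w$, we compute the sample mean of $w'Y_iX_i$ on the third pilot sample and divide it by the sample standard deviation. Let $\hat w$ maximize this ratio. The classifier is $\operatorname{sgn}(\hat w'X)$. It uses no knowledge of the signal parameters or of the degree.

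### 1.5. Asymptotic rare and weak model

We use the signal model of [7]. Throughout, fix $0<\theta<1$, $(1-\theta)/2<\beta<1-\theta$ and $r>0$, and let
$$n=\lfloor p^\theta\rfloor,\quad \varepsilon=p^{-\beta},\quad \tau_p=\sqrt{2r\log p},\quad \sqrt n\,\mu_j=\tau_p\chi_j,\quad \chi_j\overset{\rm iid}\sim\text{Bernoulli}(\varepsilon).$$
Probabilities include the randomness of $\mu$. Let $\mathcal M_p$ be the set of positive definite matrices with $|\Omega_{jj}-1|\le1/\log p$ for all $j$. It contains all the unit-diagonal matrices of [7]. As there, $L_p$ denotes a positive factor $p^{o(1)}$ that may change from line to line.

The phase boundary for $\Omega=I_p$ [4, 5, 11, 13] is
$$\rho^*_\theta(\beta)=\begin{cases}\beta-(1-\theta)/2,&\beta\le 3(1-\theta)/4,\\ (\sqrt{1-\theta}-\sqrt{1-\theta-\beta})^2,&\text{otherwise.}\end{cases}$$
Define
$$\alpha=\min\Big\{1,\frac{(\beta-r)_+}{2r}\Big\},\qquad 2\delta=(1+\alpha)(\beta-\alpha r),\qquad \lambda=1-\theta-2\delta .$$
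Then $\delta$ is the exponent $\delta(\beta,r)$ of [7]. It equals $\beta-r$, $(\beta+r)^2/(8r)$ and $\beta/2$ on the ranges $r\le\beta/3$, $\beta/3<r<\beta$ and $r\ge\beta$. Solving $\lambda=0$ shows that $\lambda$ has the sign of $r-\rho^*_\theta(\beta)$.

**Definition 1.1.** For $\lambda>0$, a trained vector $\hat w$ *attains the ideal separation* if $P(\operatorname{Sep}(\hat w)\ge p^{\lambda/2-\zeta})\to1$ for every fixed $\zeta>0$. Its misclassification error then tends to $0$.

The theorems below hold along arbitrary sequences $\Omega=\Omega_p$.

### 1.6. Lower bound

Theorem 1.1 of [7] remains true when sparsity is replaced by a bound on the spectral norm.

**Theorem 1.1.** *Let $\Omega\in\mathcal M_p$ be known, with $\|\Omega\|\le L_p$.*

*(a) If $r<\rho^*_\theta(\beta)$, every trained classifier has error at least $1/2-o(1)$.*

*(b) If $r>\rho^*_\theta(\beta)$ and $\zeta>0$, no trained vector $w$ satisfies $P(\operatorname{Sep}(w)\ge p^{\lambda/2+\zeta})\to1$.*

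*Both claims also hold if the nonzero entries of $\sqrt n\mu$ are drawn independently from any law on $[-\tau_p,\tau_p]$.*

Some bound on $\|\Omega\|$ is needed here. Suppose $\Omega$ has diagonal blocks $(I+\mathbf 1\mathbf 1')/2$ of size $p^\kappa$. Then $\operatorname{Sep}(\mathbf 1)^2$ is of order $p^{1+\kappa-2\beta-\theta}\log p$, so classification is possible for every $r>0$ once $\kappa>2\beta+\theta-1$.

### 1.7. Optimal phase diagram ($\Omega$ is known)

**Theorem 1.2.** *Let $r>\rho^*_\theta(\beta)$ and let $\Omega\in\mathcal M_p$ be arbitrary and known. Then $\hat w$ attains the ideal separation.*

Theorem 1.2 of [7] assumes $L_p$-sparsity, off-diagonal entries bounded away from $\pm1$, and, for $r\ge\beta$, bounded $\|\Sigma\|$. None of these is needed here. In particular, the identity is least favorable: $\rho^*_\theta(\beta)$ is the minimax boundary over every class of known matrices in $\mathcal M_p$ that contains $I_p$.

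### 1.8. Optimal phase diagram ($\Omega$ is unknown)

**Theorem 1.3.** *Let $r>\rho^*_\theta(\beta)$, fix $\kappa>0$, and let $\Omega\in\mathcal M_p$ be unknown and $p^\kappa$-sparse. Suppose that either*

*(i) $\kappa<\theta$ and $\|\Omega\|\le L_p$; or*

*(ii) $\kappa<\theta/2$ and $\|\Sigma\|\le L_p$.*

*Then $\hat w$ attains the ideal separation.*

A $K$-sparse member of $\mathcal M_p$ has norm at most $2K$. Case (i) therefore includes every matrix considered in [7].

**Corollary 1.1.** *For every $\theta\in(0,1)$ and every unknown $L_p$-sparse $\Omega\in\mathcal M_p$, the phase boundary is exactly $r=\rho^*_\theta(\beta)$.*

For example, take $\theta=1/3$ and $\beta=0.35$. Condition (a) of [7] requires $r>1/12$, whereas the boundary is $r=1/60$.

### 1.9. Comparison with BT when the degree exceeds the sample size

Fix $b,B>1$ and $0<\kappa\le1$. Consider the $p^\kappa$-sparse matrices in $\mathcal M_p$ whose eigenvalues lie in $[1/b,B]$. Let $\mathrm{Err}^*_p$ be the minimax misclassification error over this class, with $\Omega$ unknown. Put $\bar\sigma^2=b-(b-1)/B>1$.

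**Theorem 1.4.** *Let $r^*=\rho^*_\theta(\beta)$ if $\kappa<\theta$, and $r^*=\bar\sigma^2\rho^*_\theta(\beta)$ if $\kappa>\theta$. If $r<r^*$, then $\mathrm{Err}^*_p\to1/2$. If $r>r^*$, the error of the classifier in Section 1.4 tends to $0$ uniformly over the class.*

So the range $\kappa<\theta$ in Theorem 1.3(i) cannot be extended past $\theta$, even for well-conditioned matrices. Beyond that point the boundary is attained by BT, which ignores all correlations.

### 1.10. Comparison with other works

The closest work is [7]. From it we take the model, the ideal threshold, and the idea of splitting the dependence graph into noninteracting sets. The innovated transform is due to Hall and Jin [9]. The optimality result of [10] keeps the assumption of $L_p$-sparsity. Later extensions treat unequal class covariances [21] and many classes with white noise [16]. The effect of estimating $\Omega$ on the related detection boundary is studied in [2].

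Several other ingredients have precedents. The loss in (1.1) was used with an $\ell_1$ penalty by Liu and Luo [14]. The matrix $M+M'-M\check\Sigma M'$ is a split-sample form of the debiased estimator of [12]. Efron [6] showed that correlation acts on tail counts mainly through low-order Hermite terms. Removing such terms, as we do in (1.2), is in the spirit of higher-order orthogonality [15]. Theorem 1.1 rests on the identity of Guo, Shamai and Verdú [8].

### 1.11. Summary and possible extensions

For $\|\Omega\|\le L_p$, not knowing $\Omega$ leaves the phase diagram unchanged as long as the degree is polynomially smaller than $n$. The results have the following limits.

- They concern a new classifier. We make no claim about HCT outside the range covered by [7].
- The upper bounds assume equal signal strengths, as in [7].
- For known $\Omega$, the method needs only an eigendecomposition and convex programs. For unknown $\Omega$, step (1.1) is a subset search, and we do not claim polynomial time.
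- The least favorable matrices in Theorem 1.4 have diagonal $1+o(1)$ rather than exactly $1$.
- We do not settle $\kappa=\theta$, or unknown $\Omega$ of polynomially large norm outside Theorem 1.3(ii).

### 1.12. Content and notation

Section 2 proves Theorem 1.2, Section 3 proves Theorem 1.3, and Section 4 proves Theorems 1.1 and 1.4.

Inequalities are meant for large $p$, and "w.h.p." means with probability tending to one. We write $\xi=\tau\chi$, where $\tau=\tau_p\sqrt{n_0/n}=\tau_p+o(1)$. We often use the following fact [3, Theorem II.13].

**(G)** For $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix are within $\sqrt l+x$ of $\sqrt k$, with probability at least $1-2e^{-x^2/2}$.

## 2. Ideal threshold and classification with known $\Omega$

In Sections 2–3 we assume $\lambda>0$.

### 2.1. Ideal threshold

Set
$$t=\lceil(1+\alpha)\tau_p\rceil,\qquad \pi=p^{-\alpha^2r},\qquad q=\max\{p^{-(1+\alpha)^2r},\varepsilon\pi\}.$$
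Up to factors $L_p$, $\pi$ is the chance that a signal exceeds $t$, and $q$ is the fraction of all features that do. By Mills' ratio, for bounded $x$,
$$\bar\Phi(t+x)\le L_pq,\qquad \bar\Phi(t-\tau+x)=L_p\pi.\tag{2.1}$$
The same estimates hold for normal variables of variance $1+O(1/\log p)$. Checking the three ranges of $r$ gives
$$\varepsilon^2\pi^2/q=p^{-2\delta},\qquad \varepsilon^2\le p^{\theta-1}\le p^{-2\delta}\le\varepsilon\pi\le q.\tag{2.2}$$

Since $\delta<(1-\theta)/2<\beta$, the ratio $\pi^2/q=p^{2(\beta-\delta)}$ is a positive power of $p$. From now on, $c$ is the reciprocal of a fixed integer, small enough that
$$p^{7c}q\le\pi^2,\qquad 8c<\lambda.\tag{2.3}$$

### 2.2. Validation and exceedance counts

The first lemma reduces each upper bound to finding one good candidate.

**Lemma 2.1.** *Let $s^*$ be the largest separation among the candidates. W.h.p., either $s^*<1$ or $\operatorname{Sep}(\hat w)\ge(s^*-5)/4$.*

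*Proof.* There are at most $p^6$ candidates, and given $\mu$ they are independent of the third pilot sample. Put $s_w^2=w'\Sigma w$. By normal and chi-square tail bounds, w.h.p. every candidate has sample mean within $s_w$ of $w'\mu$ and sample standard deviation in $[s_w/2,2s_w]$. If $s^*\ge1$, the largest empirical ratio is then at least $(s^*-1)/2$. Hence $\operatorname{Sep}(\hat w)\ge(s^*-1)/4-1$. ∎

**Lemma 2.2.** *Let $N$ be a Gaussian vector with correlation matrix $R$, and let $H=\#\{j:N_j\ge x_j\}$. Then $\operatorname{Var}H\le\|R\|\,EH$.*

*Proof.* Expand each indicator in orthonormal Hermite polynomials, and let $u_k$ be the vector of $k$th coefficients. Then $\operatorname{Var}H=\sum_{k\ge1}u_k'R^{\circ k}u_k$, where $R^{\circ k}$ is the entrywise power. The Schur product theorem gives $(\|R\|I-R)\circ R^{\circ(k-1)}\succeq0$, so $\|R^{\circ k}\|\le\|R\|$. Finally, $\sum_k\|u_k\|^2\le EH$. ∎

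### 2.3. Separation of the band rule

In Sections 2.3–2.4, $\tilde\Omega$ is nonrandom and satisfies
$$\|A\Sigma A-I_p\|\le1/\log p.\tag{2.4}$$
Then $U=A\xi+W$, where $W\sim N(0,A\Sigma A)$ is independent of $\chi$. Moreover, $\|a_j\|^2=1+O(1/\log p)$ and
$$\sqrt{n_0}\operatorname{Sep}(Ah)=(1+o(1))\,\langle h,A\xi\rangle/\|h\|.\tag{2.5}$$
Let $\Lambda$ be the power of two with $\Lambda\le p^{-c}\pi^2/q<2\Lambda$. By (2.2),
$$\varepsilon\Lambda\le p^{-c}\pi.\tag{2.6}$$
Let $\mathcal T$ be the sum of the eigenvalues of $\tilde\Omega$ that exceed $\Lambda$.

**Lemma 2.3.** *If $\mathcal T\ge p/\log^2p$, then some band rule satisfies $\langle h,A\xi\rangle/\|h\|\ge L_p^{-1}p^{1/2-\delta-c/2}$ w.h.p.*

*Proof.* We have $\operatorname{tr}\tilde\Omega\le2p$. So for some power of two $\ell\in[\Lambda,2p]$, the projector $\Pi=\Pi_{(\ell,2\ell]}$ satisfies $\operatorname{tr}(\Pi\tilde\Omega)\ge p/L_p$. Its rank is at most $2p/\Lambda$. Put $b_j=\Pi a_j$ and $s=\Pi A\xi=\tau\sum_j\chi_jb_j$. Note that $\sum_j\|b_j\|^2\ge p/L_p$.

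We first bound $\|s\|$ from below. Let $g\sim N(0,I_p)$ be independent of the data. A nonnegative quadratic form $Q$ in $g$ with mean one satisfies
$$P(Q\le x)\le e\,Ee^{-Q/x}\le e(1+2/x)^{-1/2}.$$
Hence, w.h.p.,
$$\sum_j(g'b_j)^2\ge p/L_p,\qquad \max_j|g'b_j|\le\log p,\qquad |g's|\le\|s\|\log p .$$
Fix $g$ with the first two properties. Then $g's$ is a sum of independent terms bounded by $\tau\log p$, and its variance is at least $p\varepsilon/L_p$. By the Berry–Esseen theorem, $|g's|$ exceeds $1/\log p$ times its standard deviation w.h.p. Thus $\|s\|^2\ge p\varepsilon/L_p$ w.h.p.

Now take $h=\Pi U=s+\Pi W$. W.h.p.,
$$\langle h,A\xi\rangle=\|s\|^2+\langle W,s\rangle\ge\|s\|^2/2,\qquad \|h\|\le\|s\|+L_p\sqrt{p/\Lambda}.$$
The ratio is at least $L_p^{-1}\min\{\sqrt{p\varepsilon},\ \varepsilon\sqrt{p\Lambda}\}$, and the claim follows from (2.2). ∎

### 2.4. Separation of the lasso rule

**Lemma 2.4.** *If $\mathcal T<p/\log^2p$, then the lasso rule with parameters $(\Lambda,t)$ satisfies $\langle h,A\xi\rangle/\|h\|\ge L_p^{-1}p^{1/2-\delta}$ w.h.p.*

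*Proof.* Since $\sum_j\|a_j-c_j\|^2=\mathcal T$, we have $|\mathcal J|\ge p/2$. Let $h_0=W-\operatorname{proj}_{\mathcal C}(W)$ be the lasso fit to pure noise. By the defining property of projections,
$$\langle h,U-x\rangle\ge\|h\|^2,\qquad \langle h_0,W-x\rangle\ge\|h_0\|^2\qquad(x\in\mathcal C).\tag{2.7}$$
Take $x=W-h_0$ in the first inequality. For $h\ne0$ this gives
$$\langle h,A\xi\rangle/\|h\|\ge\|h\|-\|h_0\|.\tag{2.8}$$
It remains to show that the signals make the fit sufficiently longer.

*Step 1: the fit to noise is short.* Šidák's inequality [18] states that $P(|N_j|\le t\ \forall j)\ge\prod_jP(|N_j|\le t)$ for every centered Gaussian vector $N$. With (2.1), it gives $P(W\in\mathcal C)\ge\exp(-L_ppq)$.

The variable $\|h_0\|=\operatorname{dist}(W,\mathcal C)$ is a $\sqrt2$-Lipschitz function of a standard Gaussian vector. It therefore deviates from its mean by $x$ or more with probability at most $2e^{-x^2/4}$ [1, Theorem 5.6]. Taking $x=E\|h_0\|$ and comparing the two bounds gives $(E\|h_0\|)^2\le L_ppq$.

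The vector $h_0$ lies in the span of the $c_j$. Hence $c_j'h_0=(Ah_0)_j$ and $\|Ah_0\|^2\le\Lambda\|h_0\|^2$. So w.h.p.
$$\|h_0\|^2\le L_ppq,\qquad \|Ah_0\|^2\le L_pp^{1-c}\pi^2.\tag{2.9}$$

*Step 2: many coordinates are within reach of the threshold.* Let
$$\mathcal A=\{j\in\mathcal J:c_j'(W-h_0)\ge t-\tau+2\}.$$
The Gram matrix $\Gamma=(c_j'c_k)=(c_j'a_k)$ satisfies $\|\Gamma\|\le\Lambda$ and $\|\Gamma\|_F^2\le2p\Lambda$.

The number of $j\in\mathcal J$ with $c_j'W\ge t-\tau+3$ has mean at least $p\pi/L_p$. By Lemma 2.2 and (2.6), its variance is at most $2\Lambda\le2p^\beta\pi$ times its mean. So this number is at least $p\pi/L_p$ w.h.p. By (2.9), at most $L_pp^{1-c}\pi^2$ indices have $|c_j'h_0|>1$. Therefore $|\mathcal A|\ge p\pi/L_p$ w.h.p.

*Step 3: the signals in $\mathcal A$ hardly interact.* Condition on a value of $W$ for which Steps 1–2 hold. Put $\mathcal S=\{j\in\mathcal A:\chi_j=1\}$ and $y=\sum_{j\in\mathcal S}c_j$. W.h.p. $|\mathcal S|\ge p\varepsilon\pi/L_p$, and $p\varepsilon\pi\ge p^\theta$ by (2.2).

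Let $\Gamma_0$ be $\Gamma$ with its diagonal set to zero, and let $\Pi_{\mathcal A}$ be the coordinate projector on $\mathcal A$. Then
$$\langle y,A\xi\rangle=\tau\sum_{j\in\mathcal S}\|c_j\|^2+\tau\chi'\Pi_{\mathcal A}\Gamma_0\chi,\qquad \|y\|^2=\sum_{j\in\mathcal S}\|c_j\|^2+\chi'\Pi_{\mathcal A}\Gamma_0\Pi_{\mathcal A}\chi .$$
Let $Q$ be the matrix of either quadratic form. It has zero diagonal, $\|Q\|\le\Lambda$ and $\|Q\|_F^2\le2p\Lambda$. Expanding around $E\chi=\varepsilon\mathbf 1$ and using (2.6),
$$|E\chi'Q\chi|\le\varepsilon^2\Lambda p\le p^{1-c}\varepsilon\pi,\qquad \operatorname{Var}(\chi'Q\chi)\le4\varepsilon^3\Lambda^2p+4\varepsilon^2\Lambda p\le8p\varepsilon\pi .$$
By (2.9), the variable $\langle h_0,A\xi\rangle=\tau\chi'Ah_0$ has mean at most $L_pp^{1-c/2}\varepsilon\pi$ in absolute value, and variance at most $L_pp\varepsilon\pi$. Chebyshev's inequality now shows that, w.h.p.,
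$$\langle y,A\xi\rangle=(\tau+o(1))|\mathcal S|,\qquad \|y\|^2=(1+o(1))|\mathcal S|,\qquad \langle h_0,A\xi\rangle=o(|\mathcal S|).$$

*Step 4: conclusion.* Let $x=U-h\in\mathcal C$. We have $\|h\|^2\ge2\langle h_0+y,U-x\rangle-\|h_0+y\|^2$ and $\langle y,x\rangle\le t|\mathcal S|$. Together with (2.7) and Step 3, these give
$$\begin{aligned}\|h\|^2&\ge\|h_0\|^2+2\langle h_0,A\xi\rangle+2\langle y,W-h_0\rangle+2\langle y,A\xi\rangle-2t|\mathcal S|-\|y\|^2\\&\ge\|h_0\|^2+(3-o(1))|\mathcal S|.\end{aligned}$$
Since $|\mathcal S|\ge p\varepsilon\pi/L_p$, $\|h_0\|^2\le L_ppq$ and $\varepsilon\pi\le q$,
$$\|h\|-\|h_0\|\ge \frac{p\varepsilon\pi}{L_p\sqrt{pq}}=L_p^{-1}p^{1/2-\delta}.$$
The claim follows from (2.8). ∎

### 2.5. Proof of Theorem 1.2

Condition (2.4) holds for $\tilde\Omega=\Omega$. By (2.5) and Lemmas 2.3–2.4, some candidate has separation at least $L_p^{-1}p^{(\lambda-c)/2}$ w.h.p. The constant $c$ can be arbitrarily small, so Lemma 2.1 completes the proof. ∎

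## 3. Classification with unknown $\Omega$

### 3.1. Estimating the rows of $\Omega$

Take $K=\lfloor p^\kappa\rfloor$ with $\kappa<\theta$. Write $\langle x,y\rangle_\Sigma=x'\Sigma y$, and let $\omega_j$ be the $j$th column of $\Omega$.

**Lemma 3.1.** *W.h.p., $\max_j\|\hat\omega_j-\omega_j\|_\Sigma\le\eta:=C\sqrt{K\log p/n_1}$, where $C$ is an absolute constant.*

*Proof.* Whiten each coordinate subspace of dimension $2K$, apply (G) with $x^2=6K\log p$, and take a union bound. W.h.p., for all $x,y$ in a common such subspace,
$$|x'(\hat\Sigma-\Sigma)y|\le(\eta/3)\|x\|_\Sigma\|y\|_\Sigma .$$
Put $d=\hat\omega_j-\omega_j$. Optimality in (1.1) and $\Sigma\omega_j=e_j$ give $d'\hat\Sigma d\le-2d'(\hat\Sigma-\Sigma)\omega_j$. Hence $(1-\eta/3)\|d\|_\Sigma\le(2\eta/3)\sqrt{\Omega_{jj}}$, which proves the claim. ∎

The matrix $\hat\Sigma$ is independent of $(\chi,Z)$, so we condition on a value of it for which Lemma 3.1 holds. Put $G=M\Sigma M'$. Since $M_{jk}=\langle\hat\omega_j,\omega_k\rangle_\Sigma$ and $\|x\|^2\le\|\Omega\|\,\|x\|_\Sigma^2$,
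$$|M_{jk}-\Omega_{jk}|\le2\eta,\qquad |G_{jk}-M_{jk}|\le2\eta,\qquad \sum_lM_{jl}^2\le2\|\Omega\|.\tag{3.1}$$

### 3.2. Stochastic control of a single weight

In Sections 3.2–3.3 we assume $\|\Omega\|\le L_p$. Besides (2.3), we take $c<(\theta-\kappa)/2$, so that $\eta=o(\gamma)$.

*Reduction to the grid.* Let $(\tilde\varepsilon,\tilde\tau)$ be the grid point nearest to $(\varepsilon,\tau)$. The signal vectors $\xi$ and $\tilde\xi$ under these two pairs can be coupled to have equal supports with probability at least $1-1/p$. In that case $\|\Omega^{1/2}(\xi-\tilde\xi)\|\le2/p$. The two vectors $Z$ can then be coupled to agree w.h.p., and the separation of every $w$ changes by $o(1)$. We may therefore assume $(\varepsilon,\tau)=(\tilde\varepsilon,\tilde\tau)$. This changes (2.2) only by factors $1+o(1)$.

*The set $\mathcal I$.* Put $D=8\|\Omega\|/\gamma^2=L_pp^{2c}$. If $l\in\mathcal N_j$, then $|\Omega_{jl}|>\gamma/2$. Since $\sum_l\Omega_{jl}^2\le2\|\Omega\|$, each $\mathcal N_j$ has at most $D$ elements, and each $l$ lies in at most $D$ of these sets. Together with (2.2)–(2.3), this gives
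$$|\mathcal I|\ge p/D^2,\qquad D^3\varepsilon\le L_pp^{-c},\qquad D^3q\le L_pp^{-c}\pi.\tag{3.2}$$
Also $j\in\mathcal N_j$. So distinct $j,k\in\mathcal I$ satisfy $|M_{jk}|\le\gamma$, and hence $|G_{jk}|\le2\gamma$.

*Decomposition of the scores.* Write $T_j=S_j+R_j+N_j$, where $N=M(Z-\xi)\sim N(0,G)$ is independent of $\chi$, and
$$S_j=\tau\sum_{l\in\mathcal N_j}M_{jl}\chi_l,\qquad R_j=\tau\sum_{l\notin\mathcal N_j}M_{jl}(\chi_l-\varepsilon)-\varepsilon\tau\sum_{l\in\mathcal N_j}M_{jl}.$$
Fix distinct $j,k\in\mathcal I$. The covariance of $(N_j,N_k)$ minus $\operatorname{diag}(\sigma_j^2,\sigma_k^2)$ has diagonal entries in $[2\gamma,4\gamma]$ and off-diagonal entries at most $2\gamma$ in magnitude. It is therefore positive semidefinite. For this pair we can write
$$N_i=\sigma_iz_i+\Delta_i,\qquad T_i=V_i+\Delta_i+R_i,\qquad V_i=S_i+\sigma_iz_i\qquad(i=j,k),\tag{3.3}$$
where $z_j$, $z_k$, the Gaussian pair $(\Delta_j,\Delta_k)$ and $\chi$ are independent. Here $V_i$ has the law used in Section 1.3.

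*Moment notation.* For a random variable $F$, write $F\prec x$ if $(E|F|^k)^{1/k}\le L_px$ for each fixed $k$, uniformly in all indices. If $F\prec x\le1$ and $0\le H\prec1$, then
$$E|F|H\le L_p\,x\,EH+p^{-10}.\tag{3.4}$$
To see this, split the expectation at $|F|=p^ax$, apply Markov's and Hölder's inequalities to the upper part, and let $a\to0$ slowly.

Rosenthal's inequality [17] bounds the $L^k$ norm of a sum of independent centered terms by $C_k$ times the sum of its standard deviation and a uniform bound on the terms. With (3.1)–(3.2), it gives $R_j\prec\gamma$. A binomial variable of mean at most one has $k$th moment at most $C_k$ times its mean. Thus
$$E|S_j|^k\le C_k\tau^kD\varepsilon=o(1),\qquad R_j\prec\gamma,\qquad \Delta_j\prec\sqrt\gamma.\tag{3.5}$$

**Lemma 3.2.** *For $j\in\mathcal I$, the polynomial $P_j$ exists, and its coefficients are at most $L_pD^2q$ in magnitude. Moreover,*
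$$Ev_j^2\le L_pD^2q,\qquad |E(f-P_j)(V_j+x)|\le C|x|^m\quad(x\in\mathbb R).\tag{3.6}$$

*Proof.* We have $|M_{jl}|\le1+O(1/\log p)$. Split according to whether $\mathcal N_j$ contains zero, one or several signals. Then (2.1)–(2.2) give
$$P(V_j>t-1)\le L_p(q+D\varepsilon\pi+D^2\varepsilon^2)\le L_pD^2q .$$
Differentiating the Gaussian density gives $g_j^{(l)}(x)=\sigma_j^{-l}E[f(V_j+x)\mathrm{He}_l(z_j)]$, where $\mathrm{He}_l$ is the $l$th Hermite polynomial. So $|g_j^{(m)}|\le C$ everywhere, and $|g_j^{(l)}(0)|\le L_pD^2q$ for $l<m$ by (3.4).

On polynomials of degree below $m$, the map $P\mapsto EP(V_j+\cdot)$ is triangular with unit diagonal. Its entries are bounded, by (3.5). It therefore has a bounded inverse, which proves the first assertion.

Taylor's theorem gives the second bound in (3.6). For the first, we have $P_j(T_j)\prec D^2q$, and by (3.3) and (3.5),
$$Ef(T_j)^2\le P(V_j>t-1)+p^{-10}.$$
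Since $D^2q\le1$, the bound follows. ∎

### 3.3. Stochastic fluctuation of Fisher's separation

The next lemma is the reason for the correction. It shows that the corrected weights are nearly uncorrelated, although we have no useful bound on $\|G\|$.

**Lemma 3.3.** *Fix $e\in\{0,1\}$ and put $F_j=v_jR_j^e$. Then $\sum_{j,k\in\mathcal I}|EF_jF_k|\le L_pD^2|\mathcal I|q$.*

*Proof.* The diagonal terms are covered by (3.4) and (3.6). Fix $j\ne k$ and use (3.3). Let
$$Q_{jk}=\tau\sum_{l\in\mathcal N_k}M_{jl}\chi_l,\qquad R_j^0=R_j-Q_{jk}.$$
Since $\mathcal N_k$ is disjoint from $\mathcal N_j$, we have $Q_{jk}\prec\gamma$, and hence $R_j^0\prec\gamma$. The variable $R_j^0$ does not involve $\chi_l$ for $l\in\mathcal N_j\cup\mathcal N_k$. Put
$$F_j^0=(f-P_j)(V_j+\Delta_j+R_j^0)\,(R_j^0)^e,$$
and define $F_k^0$ symmetrically. Then
$$F_jF_k=F_jF_k^0+F_j^0F_k-F_j^0F_k^0+(F_j-F_j^0)(F_k-F_k^0).$$

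The variable $V_j$ is independent of $(\Delta_j,R_j,R_j^0,F_k^0)$. Integrating over $V_j$ first and using (3.6),
$$|EF_jF_k^0|\le C\,E\big[|\Delta_j+R_j|^m|R_j|^e|F_k^0|\big]\le L_p\gamma^{m/2}=L_pp^{-4}.$$
The same argument bounds $EF_j^0F_k^0$. Exchanging $j$ and $k$ bounds $EF_j^0F_k$.

For the last term, $f$ is bounded and 1-Lipschitz, and $P_j$ has bounded degree and bounded coefficients. So $|F_j-F_j^0|\le|Q_{jk}|H_j$ for some $H_j\prec1$. The variables $Q_{jk}$ and $Q_{kj}$ are independent. With $d_{jk}=\sum_{l\in\mathcal N_k}|M_{jl}|$, inequality (3.4) gives
$$|EF_jF_k|\le L_p\varepsilon^2d_{jk}d_{kj}+L_pp^{-4}.$$
By Cauchy–Schwarz, the disjointness of the $\mathcal N_k$, and (3.1),
$$\sum_{j\ne k}d_{jk}d_{kj}\le\sum_{j\neq k}d_{jk}^2\le D\sum_{j\in\mathcal I}\sum_lM_{jl}^2\le2D\|\Omega\|\,|\mathcal I|.$$
Since $\varepsilon^2\le q$, the lemma follows. ∎

**Lemma 3.4.** *W.h.p., $\sum_{j\in\mathcal I}v_jS_j\ge|\mathcal I|\varepsilon\pi/L_p$.*

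*Proof.* By (3.5), $\max_j|R_j|\le1$ w.h.p. On this event, $S_j<0$ and $f(T_j)>0$ together force $N_j>t-1$. Therefore
$$\sum_{\mathcal I}v_jS_j\ge\sum_{\mathcal I}f(T_j)(S_j)_+-\sum_{\mathcal I}|S_j|\big(1\{N_j>t-1\}+|P_j(T_j)|\big).\tag{3.7}$$
By (3.2), (3.4), (3.5) and Lemma 3.2, the last sum has mean at most
$$L_p|\mathcal I|D^3q\varepsilon\le L_pp^{-c}|\mathcal I|\varepsilon\pi .$$
It is negligible by Markov's inequality.

Let $\mathcal A=\{j\in\mathcal I:N_j\ge t-\tau+3\}$. By (2.1), $E|\mathcal A|\ge|\mathcal I|\pi/L_p$. Each pair $(N_j,N_k)$ with distinct $j,k\in\mathcal I$ has correlation $O(\gamma)$. On $[-\log p,\log p]^2$, its density is $1+O(\gamma\log^2p)$ times the product of its marginals. The complement of that square has probability below $p^{-10}$. Hence
$$\operatorname{Var}|\mathcal A|\le E|\mathcal A|+o(1)(E|\mathcal A|)^2,$$
and $|\mathcal A|\ge|\mathcal I|\pi/L_p$ w.h.p.

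Suppose $j\in\mathcal A$ and $j$ is the only signal in $\mathcal N_j$. Then $S_j=\tau+o(1)$ and $T_j\ge t+1$, so $j$ contributes at least $1$ to the first sum on the right of (3.7). Given $N$, these events are independent over $j\in\mathcal A$, and each has probability at least $\varepsilon/2$. By (2.2), (2.3) and (3.2), $|\mathcal I|\varepsilon\pi$ exceeds a positive power of $p$. So at least $|\mathcal I|\varepsilon\pi/L_p$ of the events occur w.h.p. ∎

### 3.4. Proof of Theorem 1.3

*Case (i).* For $w=M'v$,
$$w'\xi=\sum_{\mathcal I}v_jS_j+\sum_{\mathcal I}v_jR_j+\varepsilon\tau\,w'\mathbf 1,\qquad w'\Sigma w=v'Gv .$$
Since $|G_{jk}|\le2$, Lemma 3.3 and Markov's inequality show that, w.h.p.,
$$\sqrt{v'Gv}+\Big|\sum_{\mathcal I}v_jR_j\Big|\le L_pD\sqrt{|\mathcal I|q}.$$
By (2.2) and (3.2), the lower bound in Lemma 3.4 exceeds this by a factor of at least
$$\frac{\sqrt{|\mathcal I|}\,p^{-\delta}}{L_pD}\ge L_p^{-1}p^{1/2-\delta-4c}\to\infty .$$
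Also $|w'\mathbf 1|\le\sqrt{w'\Sigma w}\sqrt{p\|\Omega\|}$. Therefore, w.h.p.,
$$\operatorname{Sep}(w)\ge L_p^{-1}p^{\lambda/2-4c}-L_pp^{(1-\theta)/2-\beta}.$$
The last term tends to $0$, and $c$ can be arbitrarily small. Lemma 2.1 completes this case.

*Case (ii).* We have
$$M+M'-G-\Omega=-(M-\Omega)\Sigma(M-\Omega)'.$$
By Lemma 3.1, the entries of this matrix are at most $\eta^2$ in magnitude. Since $\kappa<\theta/2$, $\eta^2=o(\nu)$. Given $M$, apply (G) with $l=2$ to each pair of rows. W.h.p., all entries of $M\check\Sigma M'-G$ are $O(\sqrt{\log p/n_1})=o(\nu)$.

So the thresholded matrix $\tilde\Omega$ vanishes off the support of $\Omega$, and its entries are within $2\nu$ of those of $\Omega$. It follows that
$$\|\Sigma^{1/2}\tilde\Omega\Sigma^{1/2}-I_p\|\le2K\nu\|\Sigma\|\le1/\log p .$$
Thus $\tilde\Omega$ is positive definite. It satisfies (2.4), because $A\Sigma A$ and $\Sigma^{1/2}\tilde\Omega\Sigma^{1/2}$ have the same eigenvalues. Since $\tilde\Omega$ is independent of $(\chi,Z)$, the argument of Section 2.5 applies conditionally on it. ∎

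## 4. Limits of classification

### 4.1. Proof of Theorem 1.1

In this subsection $A=\Omega^{1/2}$ and $\xi=\sqrt n\mu$. Let $U_s=\sqrt sA\xi+W$ with $W\sim N(0,I_p)$. Since $\Omega$ is known, the training data reduce by sufficiency to $U_1$.

Let $J(s)$ be the Kullback–Leibler divergence of the law of $U_s$ from $N(0,I_p)$. In terms of mutual information, $J(s)=\frac s2E\|A\xi\|^2-I(\xi;U_s)$. Theorem 2 of [8] states that, for $E\|\xi\|^2<\infty$,
$$\frac{d}{ds}I(\xi;U_s)=\tfrac12E\|A\xi-E[A\xi\mid U_s]\|^2 .$$
By this identity and Jensen's inequality,
$$J'(s)=\tfrac12E\|AE[\xi\mid U_s]\|^2\le\tfrac12\|\Omega\|\sum_jE\big(E[\xi_j\mid U_s,\xi_{-j}]\big)^2 .$$

Given $\xi_{-j}$, the observation reduces to the scalar $\sqrt{s\Omega_{jj}}\,\xi_j+N(0,1)$. Let $\ell$ be the likelihood ratio of its law given $\chi_j=1$ to the law $N(0,1)$, and let $E_0$ denote expectation under $N(0,1)$. For $s\le1+1/n$, the $j$th term of the sum is at most
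$$\tau_p^2E_0\frac{(\varepsilon\ell)^2}{1-\varepsilon+\varepsilon\ell}\le2\tau_p^2E_0(\varepsilon\ell)^{1+\alpha}\le2\tau_p^2\varepsilon^{1+\alpha}e^{\alpha(1+\alpha)s\Omega_{jj}\tau_p^2/2}\le L_pp^{-2\delta}.$$
The second inequality uses Jensen's inequality over the law of the signal, and needs only $|\xi_j|\le\tau_p$. Thus $J'(s)\le L_pp^{1-2\delta}$.

For $|y|\le1$, let $P_y$ be the joint law of $U_1$ and $AX$ when $X\sim N(y\mu,\Sigma)$. A rotation of this pair turns it into $U_{1+y^2/n}$ and independent standard noise. So the divergence of $P_y$ from $N(0,I_{2p})$ is $J(1+y^2/n)$. By the chain rule,
$$\mathrm{KL}(P_y\|P_0)=J(1+y^2/n)-J(1)\le L_p\,y^2p^\lambda.\tag{4.1}$$

If $\lambda<0$, Pinsker's inequality shows that the total variation distance between $P_1$ and $P_{-1}$ tends to $0$. This proves (a), also for randomized classifiers.

For (b), take $y=p^{-(\lambda+\zeta)/2}$. A vector with $\operatorname{Sep}(w)\ge p^{\lambda/2+\zeta}$ w.h.p. would distinguish $P_y$ from $P_{-y}$ with vanishing error. This contradicts (4.1). ∎

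### 4.2. Randomly rotated noise

The following identity converts unknown dependence among features into dependence among samples.

**Lemma 4.1.** *Let $k\ge n+1$, let $\Sigma_0$ be a $k\times k$ covariance matrix, and let $O$ be a Haar orthogonal matrix. Given $O$, let the $(n+1)\times k$ matrix $\mathbf N$ have independent $N(0,O\Sigma_0O')$ rows. Let $V$ be a uniformly distributed $(n+1)\times k$ matrix with orthonormal rows, and put $\Psi=V\Sigma_0V'$. Then $\mathbf N$ has the same law as a matrix whose columns, given $\Psi$, are independent $N(0,\Psi)$.*

*Proof.* Write any $(n+1)\times k$ matrix as $\Theta=(\Theta\Theta')^{1/2}V_0$, where $V_0$ has orthonormal rows. Since $V_0O$ has the law of $V$,
$$Ee^{i\operatorname{tr}(\Theta'\mathbf N)}=Ee^{-\operatorname{tr}(\Theta O\Sigma_0O'\Theta')/2}=Ee^{-\operatorname{tr}(\Theta'\Psi\Theta)/2}.$$
The right side is the characteristic function of the second matrix. ∎

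### 4.3. Proof of Theorem 1.4

For $\kappa<\theta$, apply Theorem 1.3(i), and Theorem 1.1 with $\Omega=I_p$. The convergence is uniform over the class because it holds along every sequence in it. Now let $\kappa>\theta$.

*Lower bound.* Suppose $r<\bar\sigma^2\rho^*_\theta(\beta)$. Fix $0<s<\bar\sigma$ with $r/s^2<\rho^*_\theta(\beta)$. Put $u=(b-1)/(bB-1)\in(0,1)$, so that
$$uB+(1-u)/b=1,\qquad u/B+(1-u)b=\bar\sigma^2 .$$
Partition the features into blocks with sizes in $[p^\kappa/3,p^\kappa]$. In a block of size $k$, let $\Sigma_0$ be diagonal, with $\lfloor uk\rfloor$ entries equal to $1/B$ and the rest equal to $b$. Give the block the covariance $O\Sigma_0O'$, with independent Haar matrices for different blocks.

The resulting $\Omega$ is $p^\kappa$-sparse and has eigenvalues in $[1/b,B]$. Each $\Omega_{jj}$ has the law of $z'\Sigma_0^{-1}z/\|z\|^2$ with $z\sim N(0,I_k)$. By chi-square tail bounds, all these entries are within $1/\log p$ of $1$ w.h.p. So this prior gives mass $1-o(1)$ to the class, and it suffices to bound the average error under the prior.

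In each block, apply Lemma 4.1 to the noise in the $n$ training vectors and the test vector. Write $V=(\Xi\Xi')^{-1/2}\Xi$, where $\Xi=[\Xi_1,\Xi_2]$ is standard Gaussian and $\Xi_1$ has $\lfloor uk\rfloor$ columns. Then
$$\Psi=(\Xi\Xi')^{-1/2}\big(B^{-1}\Xi_1\Xi_1'+b\,\Xi_2\Xi_2'\big)(\Xi\Xi')^{-1/2}.$$
Since $k/n\to\infty$, fact (G) with $x=\sqrt n$ gives $\|\Psi-\bar\sigma^2I\|=o(1)$ in all blocks w.h.p.

On this event $\Psi\succeq s^2I$. Each noise column is then a sum of independent $N(0,s^2I)$ and $N(0,\Psi-s^2I)$ vectors. The second summands can be simulated without knowing $\mu$ or the labels. Hence any classifier yields a randomized classifier for the model $\Sigma=s^2I_p$, whose error equals the average error under the prior up to $o(1)$. After division by $s$, that model has $\Omega=I_p$ and strength $r/s^2<\rho^*_\theta(\beta)$. Theorem 1.1 gives $\mathrm{Err}_p^*\ge1/2-o(1)$, and random guessing gives $\mathrm{Err}_p^*\le1/2$.

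*Upper bound.* Suppose $r>\bar\sigma^2\rho^*_\theta(\beta)$. On $[1/b,B]$ we have $1/x\le b+1/B-(b/B)x$. Applying this to $\Omega$ gives
$$1/B\le\Sigma_{jj}\le\bar\sigma^2+O(1/\log p).$$
Define $t,\pi,q$ and $\lambda>0$ as before, with $r/\bar\sigma^2$ in place of $r$. Let $w$ be the BT candidate with this threshold, and put $N_j=(Z_j-\xi_j)/\Sigma_{jj}^{1/2}$.

W.h.p. $t\max_j|\hat\Sigma_{jj}/\Sigma_{jj}-1|=o(1)$. On this event, a null feature is selected only if $N_j>t-1$, and a signal is selected whenever $N_j\ge t-\tau/\bar\sigma+1$.

By Markov's inequality, the number $H_0$ of selected nulls is at most $L_ppq$ w.h.p. The correlation matrix of $N$ has norm at most $bB$. By Lemma 2.2, at least $p\pi/L_p$ indices satisfy $N_j\ge t-\tau/\bar\sigma+1$ w.h.p. Since $\chi$ is independent of $N$, the number $H_1$ of selected signals is at least $p\varepsilon\pi/L_p$ w.h.p. Therefore, by (2.2),
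$$\operatorname{Sep}(w)\ge\frac{\tau H_1}{\sqrt{n_0\,b\,(H_0+H_1)}}\ge L_p^{-1}p^{\lambda/2}\to\infty .$$
Lemma 2.1 completes the proof. ∎
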